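# An Elementary Proof of Bootstrap Consistency for Randomized Ensembles

Claude

*Autonomous unpublished manuscript*

**Abstract.** The prediction error of a randomized ensemble of $t$ classifiers is random even when the training data are fixed. Under a "first-order model", Lopes (2019) proved that this error is asymptotically normal as $t\to\infty$, and that resampling the classifiers reproduces its limiting law. We give a short proof of that theorem, for any number of classes and under a weaker regularity assumption. One linear change of variables, Chebyshev's inequality and dominated convergence show that the error is a sample mean up to a negligible remainder. The same argument covers the bootstrap. No smoothing, geometric measure theory, empirical process theory or functional delta method is needed. As a by-product, the bootstrap variance is shown to be consistent.

## 1. Introduction

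Bagging and random forests classify a point by a vote among $t$ randomized classifiers (Breiman, 1996, 2001). Two runs on the same training set $\mathcal D$ give different error rates $\mathrm{Err}_t$, and the size of this variation tells the user whether $t$ is large enough. Lopes (2019) proposed to measure it from a single run by resampling the classifiers. The main result of that paper, its Theorem 3.1, states that this bootstrap consistently approximates the law of $\sqrt t(\mathrm{Err}_t-\mathrm{err}_\infty)$, where $\mathrm{err}_\infty$ is the error of an infinite ensemble.

The difficulty in proving this is that the vote is a discontinuous function of the vote shares, which are themselves discontinuous functions of the test point. Our purpose is to show that a second-moment calculation handles both discontinuities.

### 1.1. Contributions and related work

The original proof, which is the only one we know of for a general number of classes, writes $\mathrm{Err}_t$ as a functional of an empirical distribution function and shows that the functional is Hadamard differentiable. That step takes two propositions and nine lemmas. It uses Bernstein smoothing, Jacobian expansions for inverse maps, Stokes' theorem on Lipschitz domains, and the Minkowski content of convex boundaries. The conclusion then follows from Donsker's theorem, its bootstrap version, and the functional delta method.

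**A direct linearization.** We bypass Hadamard differentiability by means of two observations.

1. Describe a test point by the leads in expected vote share of its true class over the other classes. Correct classification then corresponds to the positive orthant. Translation along $(1,\dots,1)$ changes the smallest lead at unit rate, so one substitution treats all faces of the orthant, and its corners need no separate analysis.
2. The error rate is an integral over test points. By Fubini's theorem, it suffices to compare the votes at two nearby deterministic points at a time. Uniform control of a stochastic process is unnecessary.

These lead to Proposition A.1, our only auxiliary result. The only probabilistic limit theorems used are those for averages of bounded real random variables.

**Related work.** For two classes, the mean and variance of the error were studied by Cannings and Samworth (2017) and Lopes (2020). Lopes, Wu and Lee (2020) treat regression, where the error is a quadratic functional.

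Derivatives of integrals over moving regions appear in Kim and Pollard (1990) and Chernozhukov, Fernández-Val and Luo (2018). Apart from Lopes (2019), the closest results to Proposition A.1 are Theorems 3.2.1 and 3.2.3 of Feng, Hong and Nekipelov (2024). Those authors also describe multi-class regions by pairwise differences, and they obtain a Hadamard derivative that is a sum of integrals over faces. Their results concern continuous perturbations and rest on the area and coarea formulas. Thus the form of our linear term is known, and the contribution lies in its derivation.

Several ideas in that derivation are borrowed. The smallest lead is the margin function of Breiman (2001). Rescaling near a decision boundary is standard in expansions of classification risk (e.g. Hall and Kang, 2005). Replacing a uniform oscillation bound by a variance calculation is the idea behind Ghosh's (1971) proof of the Bahadur representation, and integrating a difference of indicators over a threshold is familiar from Knight (1998). Our last step is the classical bootstrap of a mean (Bickel and Freedman, 1981; Singh, 1981), whose short proof we include.

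### 1.2. Background and setup

The training set $\mathcal D$ is fixed throughout, and all probabilities are conditional on it. There are $k\ge2$ classes, labeled $0,\dots,k-1$, and the feature space $\mathcal X$ is arbitrary.

**Error rate.** Let $Q_1,Q_2,\dots$ be i.i.d. random classifiers. Let $(X,Y)$ be an independent test point, and put $\pi_l=\mathbb P(Y=l)$. The ensemble is correct when $Y$ receives strictly more of the votes $Q_1(X),\dots,Q_t(X)$ than every other label, so ties count as errors. We write $\mathrm{Err}_t$ for the probability of an error given $Q_1,\dots,Q_t$, and $\mathrm{Err}_{t,l}$ for this probability given also that $Y=l$. Thus
$$\mathrm{Err}_t=\sum_{l=0}^{k-1}\pi_l\,\mathrm{Err}_{t,l}.$$

**Bootstrap.** Draw $Q_1^*,\dots,Q_t^*$ with replacement from $Q_1,\dots,Q_t$. The error rates of the resampled ensemble are denoted by $\mathrm{Err}^*_t$ and $\mathrm{Err}^*_{t,l}$.

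**Outline.** Section 2 states the theorem, Section 3 gives a consequence for variance estimation, and Section 4 concludes. All proofs are in the appendices.

## 2. Main result

### 2.1. The first-order model

We first recall the model of Lopes (2019). Let
$$\Delta=\{\theta\in[0,1]^{k-1}:\theta_1+\dots+\theta_{k-1}\le1\},$$
and write $s_j(\theta)=\theta_1+\dots+\theta_j$ and $\theta_0=1-s_{k-1}(\theta)$. For $\theta\in\Delta$ and $u\in[0,1]$, let $\tau(\theta,u)$ be the smallest $j\in\{1,\dots,k-1\}$ with $u\le s_j(\theta)$, or $0$ if there is none. If $U$ is uniform on $[0,1]$, then $\mathbb P(\tau(\theta,U)=j)=\theta_j$ for every label $j$.

The *first-order model* holds if
$$Q_i(x)=\tau(\vartheta(x),U_i),$$
where $U_1,U_2,\dots$ are i.i.d. uniform on $[0,1]$ and $\vartheta:\mathcal X\to\Delta$ is measurable. The function $\vartheta$ records the expected vote shares. We put $\mathbf U_t=(U_1,\dots,U_t)$. Resampling the classifiers amounts to drawing $U_1^*,\dots,U_t^*$ with replacement from $\mathbf U_t$.

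### 2.2. Bootstrap consistency

Let $d_{\mathrm{BL}}$ be the bounded Lipschitz metric, which metrizes weak convergence on $\mathbb R$. Random laws converge weakly *in probability* if their $d_{\mathrm{BL}}$-distance from the limit tends to $0$ in probability.

**Assumption 1.** For each $l$, the law $\mathcal L(\vartheta(X)\mid Y=l)$ has a Lebesgue density $f_l$ on $\Delta$ that is bounded, and is continuous on the interior of $\Delta$.

**Theorem 2.1 (Bootstrap consistency).** *Under the first-order model and Assumption 1, there are numbers $\mathrm{err}_\infty$ and $\sigma\ge0$, depending on $\mathcal D$, such that as $t\to\infty$,*
$$\mathcal L\big(\sqrt t(\mathrm{Err}_t-\mathrm{err}_\infty)\big)\xrightarrow{\ w\ }N(0,\sigma^2)\tag{2.1}$$
*and*
$$\mathcal L\big(\sqrt t(\mathrm{Err}^*_t-\mathrm{Err}_t)\,\big|\,\mathbf U_t\big)\xrightarrow{\ w\ }N(0,\sigma^2)\quad\text{in probability.}\tag{2.2}$$

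**Remarks.** Lopes (2019) assumes that each $f_l$ is continuous on the compact set $\Delta$, and is $C^1$ with bounded gradient on its interior. The first of these conditions already implies Assumption 1, so Theorem 2.1 contains the original theorem, including the degenerate case $\sigma=0$. Our proof gives $\sigma^2=\mathbb E[\psi(U)^2]$ for an explicit bounded function $\psi$, defined in Appendix A.2.

## 3. Practical considerations

In practice the bootstrap is used to estimate a variance, and weak convergence alone does not justify this. Our argument supplies the missing step with little extra work.

**Corollary 3.1.** *Under the conditions of Theorem 2.1, we have $t\operatorname{var}(\mathrm{Err}_t)\to\sigma^2$, and $t\operatorname{var}(\mathrm{Err}^*_t\mid\mathbf U_t)\to\sigma^2$ in probability.*

**Class-wise error rates.** The proofs treat one class at a time, so both results also hold for $\mathrm{Err}_{t,l}$, with a limiting variance $\sigma_l^2$. When $k=2$, formula (A.5) gives
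$$\sigma_l=\tfrac12f_l(\tfrac12),\qquad \sigma=\tfrac12\big|\pi_0f_0(\tfrac12)-\pi_1f_1(\tfrac12)\big|.$$
The first value agrees with Theorem 2 of Lopes (2020).

## 4. Conclusion

Under the first-order model, bootstrapping the error of a plurality vote reduces to bootstrapping the mean of a bounded random variable. The reduction uses only that each classifier depends on $x$ through $\vartheta(x)$, and that it rarely gives different votes at two nearby values of $\vartheta(x)$. Like the original theorem, our result does not cover arbitrary randomized ensembles, or the effect of estimating error rates from hold-out or out-of-bag points.

---

# Supplementary Material

**Outline of appendices.** Appendix A deduces Theorem 2.1 from Proposition A.1, which is proved in Appendix B. Appendix C is needed only for Corollary 3.1.

**Notation.** Put $d=k-1$ and $\mathbf 1=(1,\dots,1)\in\mathbb R^d$. For $z\in\mathbb R^d$, let $\min z$ be its smallest coordinate, and let $\|z\|=\max_j|z_j|$. The faces of the positive orthant are
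$$F_j=\{y\in\mathbb R^d:\ y_j=0,\ \ y_i>0\text{ for all }i\ne j\}.$$
On $F_j$, the symbol $dy$ denotes Lebesgue measure in the $d-1$ free coordinates. When $d=1$, it is the unit mass at $0$. The interior and boundary of a set $K$ are $K^\circ$ and $\partial K$. The constant $C$ may change from line to line, but does not depend on $t$, $y$, $r$ or $\delta$.

For a bounded measurable function $w$ on $[0,1]$, put
$$S_tw=t^{-1/2}\sum_{i=1}^tw(U_i),\qquad S_t^*w=t^{-1/2}\sum_{i=1}^tw(U_i^*).$$
Unless conditioning is displayed, expectations are over both $\mathbf U_t$ and the resampling.

## Appendix A: Proof of Theorem 2.1

### A.1. Representing the error in terms of leads

Fix a class $l$, and index the coordinates of $\mathbb R^d$ by the labels $j\ne l$. The vector of leads
$$z=A(\theta):=(\theta_l-\theta_j)_{j\ne l}$$
is an invertible affine function of $\theta$, since $\theta_l=(1+\sum_jz_j)/k$ and $\theta_j=\theta_l-z_j$. Hence $K:=A(\Delta)\subset[-1,1]^d$ is a closed convex polytope whose interior contains $0=A(1/k,\dots,1/k)$. Given $Y=l$, the vector $A(\vartheta(X))$ has a density $g$ that is proportional to $f_l\circ A^{-1}$ on $K$ and is zero elsewhere. By Assumption 1, $g$ is bounded, and is continuous on $K^\circ$.

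For $z=A(\theta)\in K$, define the centered contribution of one vote by
$$h_j(z,u)=1\{\tau(\theta,u)=l\}-1\{\tau(\theta,u)=j\}-z_j,$$
and put $h_j(z,u)=0$ for $z\notin K$. These Borel functions satisfy $|h_j|\le2$ and $\mathbb E\,h_j(z,U)=0$. Let $Z_t(z)$ and $Z_t^*(z)$ be the vectors with coordinates $S_th_j(z,\cdot)$ and $S_t^*h_j(z,\cdot)$.

At a test point with expected leads $z$, the leads in the actual vote are $z+t^{-1/2}Z_t(z)$. The vote is correct exactly when all of them are positive. Therefore
$$\mathrm{Err}_{t,l}=\int1\big\{\min\big(z+t^{-1/2}Z_t(z)\big)\le0\big\}\,g(z)\,dz,\tag{A.1}$$
and the same formula with $Z_t^*$ gives $\mathrm{Err}^*_{t,l}$. Define
$$\mathrm{err}_{\infty,l}=\int1\{\min z\le0\}\,g(z)\,dz.$$

### A.2. Approximation by a sample mean

**Proposition A.1.** *Let $K\subset[-1,1]^d$ be a closed convex polytope with $0\in K^\circ$. Let $g$ be a bounded Borel function that vanishes outside $K$ and is continuous on $K^\circ$. For each $t$, let $\{Z_t(z):z\in\mathbb R^d\}$ be any jointly measurable family of random vectors in $\mathbb R^d$. Suppose that*

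*(i) $\sup_{t,z}\mathbb E\|Z_t(z)\|^2<\infty$;*

*(ii) $Z_t(z_t)-Z_t(y)\to0$ in probability for every deterministic sequence $z_t\to y\in K^\circ$.*

*Then*
$$\sqrt t\int\Big[1\big\{\min\big(z+t^{-1/2}Z_t(z)\big)\le0\big\}-1\{\min z\le0\}\Big]g(z)\,dz=-\sum_j\int_{F_j}Z_{t,j}(y)g(y)\,dy+\rho_t,\tag{A.2}$$
*where $\mathbb E|\rho_t|\to0$.*

We check (i) and (ii) for both $Z_t$ and $Z_t^*$. Two resampling draws select the same index with probability $1/t$. So whenever $\mathbb E\,w(U)=0$, expanding the squares gives
$$\mathbb E(S_tw)^2=\mathbb E\,w(U)^2,\qquad\mathbb E(S_t^*w)^2=(2-\tfrac1t)\,\mathbb E\,w(U)^2.\tag{A.3}$$
Taking $w=h_j(z,\cdot)$ proves (i).

Next, the labels $\tau(\theta,U)$ and $\tau(\theta',U)$ agree unless $U$ lies between $s_m(\theta)$ and $s_m(\theta')$ for some $m$. For $z=A(\theta)$ and $z'=A(\theta')$ in $K$, it follows that
$$\operatorname{var}\big(h_j(z,U)-h_j(z',U)\big)\le4\sum_{m=1}^{k-1}|s_m(\theta)-s_m(\theta')|\le C\|z-z'\|.\tag{A.4}$$
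Taking $w=h_j(z_t,\cdot)-h_j(y,\cdot)$ in (A.3) proves (ii).

For $Z_t$ and $Z_t^*$, the linear term in (A.2) equals $S_t\psi_l$ and $S_t^*\psi_l$ respectively, where
$$\psi_l(u):=-\sum_{j\ne l}\int_{F_j}h_j(y,u)\,g(y)\,dy.\tag{A.5}$$
This function is bounded, and $\mathbb E\,\psi_l(U)=0$ by Fubini's theorem. Now put $\psi=\sum_l\pi_l\psi_l$ and $\mathrm{err}_\infty=\sum_l\pi_l\,\mathrm{err}_{\infty,l}$. Applying (A.1) and the proposition to each class, we obtain
$$\sqrt t(\mathrm{Err}_t-\mathrm{err}_\infty)=S_t\psi+R_t,\qquad\sqrt t(\mathrm{Err}^*_t-\mathrm{err}_\infty)=S_t^*\psi+R_t^*,\tag{A.6}$$
with $\mathbb E|R_t|+\mathbb E|R_t^*|\to0$.

### A.3. Concluding the proof

Let $\sigma^2=\mathbb E\,\psi(U)^2$. The limit (2.1) follows from (A.6) and the central limit theorem.

Given $\mathbf U_t$, the variable $D_t:=S_t^*\psi-S_t\psi$ is $t^{-1/2}$ times a sum of $t$ centered i.i.d. terms bounded by $2\sup|\psi|$. Their variance is the empirical variance $v_t$ of $\psi(U_1),\dots,\psi(U_t)$, which tends to $\sigma^2$ almost surely. On that event, for every $\lambda\in\mathbb R$,
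$$\mathbb E\big[e^{i\lambda D_t}\,\big|\,\mathbf U_t\big]=\Big(1-\frac{\lambda^2v_t}{2t}+O(t^{-3/2})\Big)^t\longrightarrow e^{-\lambda^2\sigma^2/2}.$$
Hence $\mathcal L(D_t\mid\mathbf U_t)$ converges weakly to $N(0,\sigma^2)$ almost surely. Subtracting the two equations in (A.6) gives
$$d_{\mathrm{BL}}\Big(\mathcal L\big(\sqrt t(\mathrm{Err}_t^*-\mathrm{Err}_t)\,\big|\,\mathbf U_t\big),\ \mathcal L(D_t\mid\mathbf U_t)\Big)\le\mathbb E\big[\,|R_t^*-R_t|\,\big|\,\mathbf U_t\big].$$
The expectation of the right side tends to $0$, which proves (2.2). $\square$

## Appendix B: Proof of Proposition A.1

**Change of variables.** Almost every $z\in\mathbb R^d$ has a unique smallest coordinate. The set on which this is the $j$th coordinate is the image of $F_j\times\mathbb R$ under the injective linear map
$$(y,r)\longmapsto z_t:=y+t^{-1/2}r\,\mathbf 1,$$
whose Jacobian is $t^{-1/2}$. In these coordinates, put
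$$W_t=\min\big(\sqrt t\,y+Z_t(z_t)\big),\qquad V_t=Z_{t,j}(y).$$
Then $\sqrt t\min z_t=r$ and $\sqrt t\min\big(z_t+t^{-1/2}Z_t(z_t)\big)=r+W_t$. Define
$$a_t=\big[1\{r+W_t\le0\}-1\{r\le0\}\big]\,g(z_t),\qquad b_t=\big[1\{r+V_t\le0\}-1\{r\le0\}\big]\,g(y).$$
The left side of (A.2) is $\sum_j\int_{F_j}\int_{\mathbb R}a_t\,dr\,dy$. Since $V_t$ does not depend on $r$, we also have $\int_{\mathbb R}b_t\,dr=-V_t\,g(y)$. Thus
$$\rho_t=\sum_j\int_{F_j}\int_{\mathbb R}(a_t-b_t)\,dr\,dy.\tag{B.1}$$
It suffices to fix $j$ and show that $\int_{F_j}\int_{\mathbb R}\mathbb E|a_t-b_t|\,dr\,dy\to0$.

**Domination.** Because $y_i=z_{t,i}-z_{t,j}$ and $K\subset[-1,1]^d$, both $a_t$ and $b_t$ vanish when $\|y\|>2$. Also, $a_t=0$ unless $|W_t|\ge|r|$, and $b_t=0$ unless $|V_t|\ge|r|$. Since $\min y=0$, we have $|W_t|\le\|Z_t(z_t)\|$. Condition (i) and Chebyshev's inequality therefore give the integrable bound
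$$\mathbb E|a_t|+\mathbb E|b_t|\le C\min(1,r^{-2})\,1\{\|y\|\le2\}.\tag{B.2}$$

**Pointwise convergence.** Fix $\delta>0$. We claim that for almost every $(y,r)$,
$$\mathbb E\big[\,|a_t-b_t|\,1\{|r+V_t|>\delta\}\big]\longrightarrow0.\tag{B.3}$$
The boundary $\partial K$ lies in finitely many hyperplanes that miss the origin. Each of them meets $\{y_j=0\}$ in an empty or lower-dimensional set, so almost every $y\in F_j$ lies outside $\partial K$. If $y\notin K$, then $a_t=b_t=0$ for all large $t$.

Suppose then that $y\in K^\circ$. We have $y_j=0$, while $\sqrt t\,y_i\to\infty$ for $i\ne j$. By (i), the minimum defining $W_t$ is attained at coordinate $j$ with probability tending to one. By (ii), it follows that $W_t-V_t\to0$ in probability. When $|r+V_t|>\delta$, the numbers $r+W_t$ and $r+V_t$ have the same sign unless $|W_t-V_t|>\delta$. So the expectation in (B.3) is at most
$$|g(z_t)-g(y)|+C\,\mathbb P(|W_t-V_t|>\delta),$$
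which tends to $0$. This proves the claim.

**Integration.** By (B.2) and dominated convergence, the integral of the expectation in (B.3) over $F_j\times\mathbb R$ tends to $0$. For the complementary event, we integrate over $r$ first and use $\int_{\mathbb R}1\{|r+V_t|\le\delta\}\,dr=2\delta$. Since $|a_t-b_t|\le C\,1\{\|y\|\le2\}$, this yields
$$\limsup_{t\to\infty}\int_{F_j}\int_{\mathbb R}\mathbb E|a_t-b_t|\,dr\,dy\le C\delta.$$
Letting $\delta\downarrow0$ completes the proof. $\square$

## Appendix C: Proof of Corollary 3.1

Hoeffding's (1963) inequality states that a sum of $t$ independent centered variables, each confined to an interval of length $2$, has absolute value at least $s\sqrt t$ with probability at most $2e^{-s^2/2}$. Apply it to the coordinates of $Z_t(z)$ and, conditionally on $\mathbf U_t$, to those of $Z_t^*(z)-Z_t(z)$. This shows that $\mathbb P(\|Z_t(z)\|\ge s)$ and $\mathbb P(\|Z_t^*(z)\|\ge s)$ are both at most $4d\,e^{-s^2/8}$.

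For either family, the argument leading to (B.2) now gives
$$\big(\mathbb E|a_t-b_t|^4\big)^{1/4}\le Ce^{-r^2/32}\,1\{\|y\|\le2\}.$$
By (B.1) and Minkowski's integral inequality, the remainders $R_t$ and $R_t^*$ in (A.6) are bounded in $L^4$. Since they tend to $0$ in $L^1$, they also tend to $0$ in $L^2$. Finally, the triangle inequality for standard deviations gives
$$\Big|\sqrt{t\operatorname{var}(\mathrm{Err}_t)}-\sigma\Big|^2\le\mathbb E\,R_t^2,\qquad\Big|\sqrt{t\operatorname{var}(\mathrm{Err}_t^*\mid\mathbf U_t)}-\sqrt{v_t}\Big|^2\le\mathbb E\big[(R_t^*)^2\,\big|\,\mathbf U_t\big].$$
Both assertions follow, because $v_t\to\sigma^2$ almost surely. $\square$
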